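\documentclass[12pt,reqno]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}

\title{An elementary proof of the equilibrium characterization for implicitly defined objective functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

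\begin{document}

\maketitle

\begin{abstract}
Liang, Xia and Zhang characterized the closed-loop equilibria of a controlled diffusion with an implicitly defined objective function by a generator inequality for an auxiliary function, which they assume to be smooth. We give a simpler proof of their theorem, including its first-order expansion, under their hypotheses. In place of It\^o's formula for the auxiliary function and the uniform estimates that go with it, we use Kolmogorov's classical method: a Taylor expansion at one point and a single remainder estimate. Necessity and sufficiency then follow from one limit. The proof uses the smoothness assumption only locally, near the graph of the objective function, and needs no growth condition on derivatives.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}: 93E20, 60H10, 91G10

\noindent{\small\textbf{Keywords:}} time-inconsistent control, implicit objective function, closed-loop equilibrium, Taylor expansion
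\end{abstract}

\section{Introduction}

The subject of this paper is the control of a diffusion $X$ when the objective value $J$ is the root of an equation $\E[K(X(T),J)]=0$; see \eqref{J} in Section \ref{sec:model}. The betweenness preferences of \cite{Chew,Dekel} are the leading example. Such problems are usually time-inconsistent, so one looks for a strategy that no short deviation improves to first order.

This notion of equilibrium has its origin in \cite{Strotz}. It was formulated in continuous time in \cite{EL} and studied for general diffusions in \cite{BKM,HJ}. For implicit objectives, open-loop equilibrium portfolios were obtained in \cite{LXY}. The closed-loop theory is due to Liang, Xia and Zhang \cite{LXZ}. They assume standard Lipschitz and growth conditions, monotonicity of $K$ in its second variable, and smoothness of the auxiliary function $f(t,x,z)=\E_{t,x}[K(X(T),z)]$ of a candidate strategy, with $f_z<0$. Their main result, \cite[Theorem 3.4]{LXZ}, gives the first-order effect of a deviation. It also states that, when all constant deviations are allowed, the candidate is an equilibrium exactly when $\A^uf\le0$ at $z=J$ for every control value $u$, where $\A^u$ is the generator.

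The only earlier proof that we know is the original one, which applies It\^o's formula to $f$ along the perturbed path. This requires control of the derivatives of $f$ on the whole state space and over an interval of values of $z$. That proof therefore establishes the square integrability of a stochastic integrand, an integrable majorant for the generator term that is uniform in $z$, and a convergence in mean that is also uniform in $z$; see \cite[(3.4)--(3.7)]{LXZ}. It then proves the two implications separately.

Our proof needs none of these three estimates. We look at the perturbed state only at the end of the deviation, expand $f$ by Taylor's formula, and take the expectation. The mean and the second moment of the displacement produce the generator, and the Cauchy--Schwarz inequality disposes of the remainder. The one added ingredient is the textbook short-time behavior of the moments of a diffusion. It involves neither $K$ nor $f$, and we prove it in a few lines. Both implications are then read off from one limit. Since the derivatives of $f$ enter only near a single point, the theorem also holds under a weaker, local smoothness assumption.

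The tools are classical. Computing a generator from Taylor's formula and infinitesimal moments is the method of Kolmogorov \cite{Kol}, and the same calculation underlies Pratt's formula for the premium on a small risk \cite{Pratt}. From \cite{LXZ} we keep the reduction by the Markov property and the idea of locating the perturbed objective value by a sign test at the level $J+\delta\epsilon$. For explicitly defined objectives, Liang and Yuan \cite{LY} had already removed growth conditions on derivatives, by cut-off and localization. Our contribution is the observation that Kolmogorov's calculation handles the moving level $J+\delta\epsilon$ at no extra cost, and so proves the whole theorem.

Section \ref{sec:model} recalls the model. Section \ref{sec:main} states and proves the theorem. Section \ref{sec:app} treats an example that only the local assumption covers. Appendix \ref{app} records the standard facts on the state equation that are needed to set up the problem.

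\section{The model}\label{sec:model}

The setting is that of \cite[Section 2]{LXZ}.

\subsection{Notation}

The state space $\X$ is $\R^n$ or $(0,+\infty)$, and the space $\Z$ of objective values is $\R$ or $(0,+\infty)$. We write $B_r(x)$ for the open ball of radius $r$ about $x$, and $c_+=\max\{c,0\}$. Put
\[
\psi(x)=1+\|x\|\quad\text{if }\X=\R^n,\qquad \psi(x)=x+x^{-1}\quad\text{if }\X=(0,+\infty).
\]
A function $\xi(t,x,z)$ has \emph{polynomial growth} on a time interval $I$ if $\|\xi(t,x,z)\|\le L(z)\psi(x)^k$ on $I\times\X\times\Z$ for some integer $k\ge1$ and some function $L$ that is bounded on compact subsets of $\Z$. The same term is used for functions of fewer variables.

\subsection{Problem formulation}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)_{0\le t\le T}$. Let the control space $\mathbb U$ be a separable metric space, and let $\mu$ and $\sigma$ be measurable maps on $[0,T]\times\X\times\mathbb U$ with values in $\R^n$ and $\R^{n\times d}$, where $n=1$ on the half-line. For a feedback strategy $\bu:[0,T]\times\X\to\mathbb U$, set
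\[
\mu^\bu(t,x)=\mu(t,x,\bu(t,x)),\qquad \sigma^\bu(t,x)=\sigma(t,x,\bu(t,x)),\qquad \Gamma^\bu=\sigma^\bu(\sigma^\bu)^\top .
\]
The state equation is
\begin{equation}\label{sde}
dX^\bu(s)=\mu^\bu(s,X^\bu(s))\,ds+\sigma^\bu(s,X^\bu(s))\,dW(s),\quad s\in[t,T],\qquad X^\bu(t)=x.
\end{equation}
The subscripts in $\E_{t,x}$ indicate the initial condition.

\begin{definition}\label{adm}
The set $\U$ of admissible strategies consists of those $\bu$ for which $\mu^\bu$ and $\sigma^\bu$ are
\begin{itemize}
\item[(i)] Lipschitz in $x$ on each compact subset of $\X$, uniformly in $t$;\footnote{In \cite{LXZ} the local Lipschitz property is phrased through a sequence of compact sets covering $\X$. We give it the usual meaning, in which the interiors cover $\X$; otherwise \eqref{sde} need not have a solution.}
\item[(ii)] bounded in norm by $L(1+\|x\|)$ if $\X=\R^n$, and by $Lx$ if $\X=(0,+\infty)$, for a constant $L$;
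\item[(iii)] right continuous in $t\in[0,T)$ for each $x$.
\end{itemize}
\end{definition}

For $\bu\in\U$, equation \eqref{sde} is well posed and its solution satisfies the usual moment bounds; see Lemma \ref{sdefacts}. Preferences are described by a measurable function $K:\X\times\Z\to\R$.

\begin{assumption}\label{aK}
The function $K$ has polynomial growth. For each $x\in\X$, the function $K(x,\cdot)$ is continuous, is strictly decreasing, and takes both positive and negative values.
\end{assumption}

Let $f^\bu(t,x,z)=\E_{t,x}[K(X^\bu(T),z)]$. By the moment bounds, $f^\bu$ has polynomial growth on $[0,T]$. It is strictly decreasing in $z$. It is continuous in $z$ by dominated convergence, and it takes both signs by monotone convergence at the two ends of $\Z$. Hence the equation
\begin{equation}\label{J}
\E_{t,x}\big[K\big(X^\bu(T),J(t,x;\bu)\big)\big]=0
\end{equation}
determines a unique objective value $J(t,x;\bu)\in\Z$, and
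\begin{equation}\label{sign}
f^\bu(t,x,z)\ \text{ has the same sign as }\ J(t,x;\bu)-z .
\end{equation}

Fix a candidate $\hat\bu\in\U$ and, as in \cite{HJ,LXZ}, a set $\D$ of permitted deviations. Each $u\in\mathbb U$ is identified with the corresponding constant strategy.

\begin{assumption}\label{aD}
$\mathbb U\subseteq\D\subseteq\U$.
\end{assumption}

For $\ba\in\U$ and $0<\epsilon<T-t$, let $\bu_{t,\epsilon,\ba}\in\U$ be the strategy that equals $\ba$ at times in $[t,t+\epsilon)$ and equals $\hat\bu$ at all other times.

\begin{definition}
The candidate $\hat\bu$ is an equilibrium strategy if
\begin{equation}\label{eq}
\limsup_{\epsilon\downarrow0}\frac{J(t,x;\bu_{t,\epsilon,\ba})-J(t,x;\hat\bu)}{\epsilon}\le0
\end{equation}
for all $(t,x)\in[0,T)\times\X$ and $\ba\in\D$.
\end{definition}

\section{Characterization of equilibrium strategies}\label{sec:main}

Write $f=f^{\hat\bu}$ and, for $\ba\in\U$,
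\[
\A^\ba f(t,x,z)=f_t(t,x,z)+f_x(t,x,z)^\top\mu^\ba(t,x)+\tfrac12\tr\big(f_{xx}(t,x,z)\Gamma^\ba(t,x)\big).
\]
This quantity depends on $\ba$ only through the value $\ba(t,x)\in\mathbb U$. The smoothness hypothesis of the original theorem, \cite[Assumption 3.2]{LXZ}, is as follows.

\begin{assumption}\label{aglobal}
For all $(t,x,z)\in[0,T)\times\X\times\Z$ and $\xi\in\{f_t,f_x,f_{xx}\}$:
\begin{itemize}
\item[(i)] there is $\tilde t\in(t,T)$, depending only on $t$, such that $f(\cdot,\cdot,w)\in C^{1,2}([t,\tilde t]\times\X)$ for every $w\in\Z$, and $f$ and $\xi$ have polynomial growth on $[t,\tilde t]$;
\item[(ii)] for some $\tilde z>z$, $\ \sup_{w\in[z,\tilde z]}\|\xi(s,y,w)-\xi(t,x,w)\|\to0$ as $s\downarrow t$ and $y\to x$;
\item[(iii)] $\xi(t,x,\cdot)$ is right continuous, and $f(t,x,\cdot)$ is differentiable with $f_z<0$.
\end{itemize}
\end{assumption}

We use only the following local part of it.

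\begin{assumption}\label{alocal}
For all $(t,x)\in[0,T)\times\X$, with $z=J(t,x;\hat\bu)$:
\begin{itemize}
\item[(i)] for some $r_0>0$, $f(\cdot,\cdot,w)\in C^{1,2}([t,t+r_0]\times B_{r_0}(x))$ for every $w\in[z,z+r_0]$;
\item[(ii)] for $\xi\in\{f_t,f_x,f_{xx}\}$, $\ \xi(s,y,w)\to\xi(t,x,z)$ as $(s,y,w)\to(t,x,z)$ with $s>t$ and $w\ge z$;
\item[(iii)] $f(t,x,\cdot)$ has a finite right derivative $f_z(t,x,z)<0$ at $z$.
\end{itemize}
\end{assumption}

Assumption \ref{aglobal} implies Assumption \ref{alocal}: parts (i) and (iii) are immediate, and (ii) follows by inserting $\xi(t,x,w)$ and using the triangle inequality.

The next lemma is the familiar statement that $\mu^\ba$ and $\Gamma^\ba$ are the infinitesimal mean and covariance of the state. All $o$ and $O$ symbols refer to $\epsilon\downarrow0$.

\begin{lemma}\label{moments}
Let $\ba\in\U$, $(t,x)\in[0,T)\times\X$ and $\Delta=X^\ba(t+\epsilon)-x$. Then, with $\E=\E_{t,x}$,
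\[
\E[\Delta]=\epsilon\mu^\ba(t,x)+o(\epsilon),\qquad
\E[\Delta\Delta^\top]=\epsilon\Gamma^\ba(t,x)+o(\epsilon),\qquad
\E\|\Delta\|^6=O(\epsilon^3).
\]
\end{lemma}

\begin{proof}
Both integrands in \eqref{sde} are bounded by a multiple of $\sup_s\psi(X^\ba(s))\in L^6$. Hence, in $L^6$, the drift part of $\Delta$ is $O(\epsilon)$, and the martingale part is $O(\sqrt\epsilon)$ by the Burkholder--Davis--Gundy inequality. This gives the third claim and, with the It\^o isometry,
\[
\E[\Delta]=\E\int_t^{t+\epsilon}\mu^\ba(s,X^\ba(s))\,ds,\qquad
\E[\Delta\Delta^\top]=\E\int_t^{t+\epsilon}\Gamma^\ba(s,X^\ba(s))\,ds+O(\epsilon^{3/2}).
\]
These integrands are almost surely right continuous at $s=t$, by Definition \ref{adm}(i) and (iii). Divide by $\epsilon$ and use dominated convergence.
\end{proof}

Under Assumption \ref{aglobal}, the following is \cite[Theorem 3.4]{LXZ}.

\begin{theorem}\label{main}
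Let Assumptions \ref{aK} and \ref{aD} hold, together with Assumption \ref{aglobal} or merely Assumption \ref{alocal}. For all $(t,x)\in[0,T)\times\X$, $\ba\in\U$ and $\delta\ge0$, with $z=J(t,x;\hat\bu)$,
\begin{equation}\label{expansion}
\E_{t,x}\big[K\big(X^{\bu_{t,\epsilon,\ba}}(T),z+\delta\epsilon\big)\big]
=\epsilon\big(\A^\ba f(t,x,z)+\delta f_z(t,x,z)\big)+o(\epsilon).
\end{equation}
The candidate $\hat\bu$ is an equilibrium strategy if and only if
\begin{equation}\label{hjb}
\A^uf(t,x,J(t,x;\hat\bu))\le0\qquad\text{for all }u\in\mathbb U\text{ and }(t,x)\in[0,T)\times\X .
\end{equation}
\end{theorem}

\begin{proof}
Derivatives of $f$ written without arguments are evaluated at $(t,x,z)$. Let $\Delta$ and $\E$ be as in Lemma \ref{moments}, and for small $\epsilon$ put $g_\epsilon(y)=f(t+\epsilon,y,z+\delta\epsilon)$. The strategy $\bu_{t,\epsilon,\ba}$ follows $\ba$ before time $t+\epsilon$ and $\hat\bu$ from then on. By the Markov property, the left side of \eqref{expansion} is therefore $\E[g_\epsilon(x+\Delta)]$. Define $R$ by
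\begin{equation}\label{taylor}
g_\epsilon(x+\Delta)=g_\epsilon(x)+\nabla g_\epsilon(x)^\top\Delta+\tfrac12\Delta^\top f_{xx}\Delta+R .
\end{equation}

\emph{The main terms.} We have $f(t,x,z)=0$. By Assumption \ref{alocal} and the mean value theorem, $\nabla g_\epsilon(x)\to f_x$ and, for some $s\in(t,t+\epsilon)$,
\[
g_\epsilon(x)=f(t,x,z+\delta\epsilon)+\epsilon f_t(s,x,z+\delta\epsilon)=\epsilon(\delta f_z+f_t)+o(\epsilon).
\]
So, by Lemma \ref{moments}, the first three terms on the right of \eqref{taylor} have total expectation $\epsilon(\A^\ba f+\delta f_z)+o(\epsilon)$.

\emph{The remainder.} Every term of \eqref{taylor} other than $R$ is bounded in $L^2$ as $\epsilon\downarrow0$, by the polynomial growth of $f$ and the moment bounds. Hence $\E[R^2]=O(1)$. Let $\eta>0$. By Assumption \ref{alocal}(ii), there is $r>0$ such that the Hessian of $g_\epsilon$ is within $2\eta$ of $f_{xx}$, in operator norm, on $B_r(x)$ for all small $\epsilon$. Taylor's formula gives $|R|\le\eta\|\Delta\|^2$ when $\|\Delta\|<r$. Otherwise $1\le r^{-3}\|\Delta\|^3$. By the Cauchy--Schwarz inequality and Lemma \ref{moments},
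\[
\E|R|\le\eta\,\E\|\Delta\|^2+r^{-3}\big(\E\|\Delta\|^6\big)^{1/2}\big(\E[R^2]\big)^{1/2}
=\eta\,\epsilon\tr\Gamma^\ba(t,x)+o(\epsilon).
\]
As $\eta$ is arbitrary, $\E|R|=o(\epsilon)$. This proves \eqref{expansion}.

\emph{The characterization.} Let $q_\epsilon$ be the quotient in \eqref{eq}, and let $\lambda=\A^\ba f/|f_z|$. By \eqref{sign}, the left side of \eqref{expansion} has the sign of $q_\epsilon-\delta$. The right side is $\epsilon|f_z|(\lambda-\delta)+o(\epsilon)$. Thus, for each $\delta\ge0$ other than $\lambda$, the numbers $q_\epsilon$ and $\lambda$ lie on the same side of $\delta$ for all small $\epsilon$. It follows that
\begin{equation}\label{rate}
\lim_{\epsilon\downarrow0}\,(q_\epsilon)_+=\lambda_+ .
\end{equation}
So \eqref{eq} holds if and only if $\A^{\ba(t,x)}f(t,x,z)\le0$. By Assumption \ref{aD}, the value $\ba(t,x)$ ranges over all of $\mathbb U$ as $\ba$ ranges over $\D$, which gives the equivalence with \eqref{hjb}.
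\end{proof}

\begin{remark}
For $\ba=\hat\bu$ and $\delta=0$, the left side of \eqref{expansion} vanishes, so $\A^{\hat\bu}f(t,x,J(t,x;\hat\bu))=0$. Hence \eqref{hjb} says that $\hat\bu(t,x)$ maximizes $u\mapsto\A^uf(t,x,J(t,x;\hat\bu))$. This is the form given in \cite[Remark 3.5]{LXZ} and used there for portfolio selection.
\end{remark}

\section{An application}\label{sec:app}

The following example is not needed for the proof. It shows that Assumption \ref{alocal} is strictly weaker than Assumption \ref{aglobal}.

\begin{example}[Staying out of the market]
Let $\X=\Z=(0,+\infty)$, $d=1$, $0\in\mathbb U\subseteq\R$ and $\D=\U$. Take $\mu(t,x,u)=mux$ and $\sigma(t,x,u)=vux$ with constants $m$ and $v$. Let $K(x,z)=F(x/z)$, where $F$ is continuous, strictly increasing and of polynomial growth on $(0,+\infty)$, with $F(1)=0$. Then Assumptions \ref{aK} and \ref{aD} hold. Suppose also that $F$ is $C^2$ near $1$ and that $F'(1)>0$.

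For $\hat\bu\equiv0$ the wealth is constant, so $f(t,x,z)=F(x/z)$ and $J(t,x;\hat\bu)=x$. Assumption \ref{alocal} holds, whereas Assumption \ref{aglobal} fails as soon as $F$ has a kink away from $1$. By Theorem \ref{main}, holding no stock is an equilibrium strategy if and only if
\[
mu\le-\frac{F''(1)}{2F'(1)}\,v^2u^2\qquad\text{for all }u\in\mathbb U .
\]
In words, no available position has an expected return above its Arrow--Pratt risk premium.
\end{example}

\section{Conclusions}

We have derived the theorem of Liang, Xia and Zhang from Taylor's formula at one point and three short-time moments of the state. In their model, the global smoothness of the auxiliary function and the growth of its derivatives can be replaced by the local Assumption \ref{alocal}. Under the same hypotheses, the limit \eqref{rate} also gives the first-order gain from a profitable deviation.

\appendix

\section{Standard facts on the SDE (\ref{sde})}\label{app}

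These facts are already needed to define $J$ and to condition at time $t+\epsilon$, here as in \cite{LXZ}.

\begin{lemma}\label{sdefacts}
Let $\bu\in\U$. For each $(t,x)\in[0,T]\times\X$, equation \eqref{sde} has a pathwise unique strong solution with values in $\X$. For each integer $k\ge1$ there is a constant $C$, independent of $(t,x)$, such that
\[
\E_{t,x}\Big[\sup_{s\in[t,T]}\psi(X^\bu(s))^k\Big]\le C\psi(x)^k .
\]
For $s\in[t,T]$ and measurable $h$ of polynomial growth,
\[
\E_{t,x}[h(X^\bu(T))\mid\mathcal F_s]=\E_{s,y}[h(X^\bu(T))]\big|_{y=X^\bu(s)} .
\]
\end{lemma}

\begin{proof}
For $\X=\R^n$, these are the classical existence, uniqueness, moment and Markov results for locally Lipschitz coefficients of linear growth; see \cite[Chapter 2]{Mao}.

For $\X=(0,+\infty)$, the substitution $Y=\log X^\bu$ turns \eqref{sde} into an equation on $\R$ with bounded, locally Lipschitz coefficients. This gives existence, uniqueness and the Markov property. Let $M$ be the martingale part of $Y$, with $M(t)=0$. For $p=\pm k$ we have $X^\bu(s)^p\le Cx^pN(s)$, where $N=\exp(pM-\frac12p^2\langle M\rangle)$. Since $\langle M\rangle$ is bounded by a constant independent of $(t,x)$, the process $N$ is a martingale with $\E[N(T)^2]\le C$. Doob's inequality gives the moment bound.
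\end{proof}

\end{document}
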